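# Three Rounds on a Path: The Worst-case Number of Adaptive Sieving Rounds for Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case number of rounds that adaptive sieving (AS) needs to solve the convex clustering model, for every connected graph $G$ on $N$ vertices, every dimension $d$ and every $\ell_p$ penalty. If $d=1$, $p=1$ or $(d,p)=(2,\infty)$, the answer has the order of the largest number of leaves in a spanning tree of $G$. In particular, AS solves the one-dimensional fused lasso in at most three rounds, whatever the length, data, weights and initial index set. The number three is sharp, and the bound is stable under inexact solution of the reduced problems. For every other pair $(d,p)$, the answer has order $N$ on every graph.

**Keywords:** Adaptive sieving, convex clustering, fused lasso, iteration complexity, maximum leaf number.

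**AMS subject classification:** 90C25, 90C35, 90C60

## 1 Introduction and Related Work

Let $G=(V,E)$ be a connected simple graph with $N\ge3$ vertices, carrying data $a_i\in\mathbb R^d$ and weights $w_{ij}>0$. For $\lambda>0$ and $1\le p\le\infty$, the convex clustering model is

$$
\min_{x\in(\mathbb R^d)^V}\ \frac12\sum_{i\in V}\|x_i-a_i\|^2+\sum_{ij\in E}c_{ij}\|x_i-x_j\|_p,\qquad c_{ij}:=\lambda w_{ij}. \tag{1}
$$

We denote its solution by $x^*$. For $d=1$, this is total variation denoising on $G$. If moreover $G$ is a path, it is the one-dimensional fused lasso.

Yuan, Chang, Sun and Toh [1] solve (1) by adaptive sieving (AS). The method forces a set of edges to be fused, solves the resulting reduced problem, recovers a dual variable, and releases every edge on which that variable is infeasible. They prove finite termination and point out that all indices might be sieved in the worst case. Their experiments need very few rounds. The same gap appears in the later work [2] on general sparse models, which proves finite termination and observes at most five rounds.

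In this paper, we ask when the graph alone forces AS to finish quickly. Two standard arguments bound the number of rounds. The first, due to Clarkson [3], is that adding all violated constraints always adds a member of an optimal basis. Here it bounds the number of rounds by the number of edges across which $x^*$ jumps. The second, used for cut pursuit [4], counts the refinements of a vertex partition. Both bounds can equal $N-1$ on a path. For a different method, the primal-dual active set strategy, iteration counts do grow with the size of one-dimensional obstacle problems [5].

We show that Clarkson's argument can be localized to the boundary of two connected level sets. Comparison of level sets is a classical tool for total variation [6], and the sets we use are graph versions of the plateaus and valleys in Chatterjee's pointwise formula [7]. The new step is to compare different sieving rounds on these sets. To our knowledge, no bound independent of the problem size and of the number of clusters was previously known for AS.

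Our contributions are the following.

- For $d=1$ or $p=1$, AS needs at most **three** rounds on a path and at most $\ell+1$ rounds on a tree with $\ell$ leaves.
- In the same cases, the worst-case number of rounds on any graph lies between $\ell(G)$ and $8\ell(G)$, where $\ell(G)$ is the maximum number of leaves of a spanning tree.
- These upper bounds tolerate inexact solvers. Residuals of size $\epsilon$ produce an error of at most $3\epsilon$ in the maximum norm.
- Among the $\ell_p$ penalties, the only other case with such bounds is $(d,p)=(2,\infty)$. In all remaining cases, including the Euclidean penalty with $d\ge2$ tested in [1], every graph admits an instance that needs at least $N/8$ rounds.

Section 2 states the main theorem and proves the upper bounds. Section 3 constructs the slow instances, Section 4 shows that three rounds can be necessary on a path, and Section 5 concludes.

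**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $q$ for the exponent conjugate to $p$, and $\mathbb B$ for the unit ball of $\|\cdot\|_q$ in $\mathbb R^d$. A *flow* $u$ assigns vectors $u_{ij}=-u_{ji}\in\mathbb R^d$ to the edges. The symbol $u_e$ refers to a fixed orientation of $e$. The *jump* of $x$ is $(Bx)_{ij}=x_i-x_j$, so that $(B^Tu)_i=\sum_j u_{ij}$. On a tree, $B$ is surjective and $B^T$ is injective. For $S\subseteq V$, $\mathbf 1_S$ is its indicator and $\operatorname{cut}(S)$ is the set of edges with exactly one end in $S$. Components of a vertex set are those of its induced subgraph. We write $\Pi_C$ for the projection onto $C$ and $C^\circ$ for the polar of a cone $C$.

## 2 The Number of Sieving Rounds

We first restate Algorithm 1 of [1] for the model (1). It starts from any set $I^0\subseteq E$. Given $I^k$, the reduced problem and the dual recovery produce a pair $(x^k,u^k)$ satisfying

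$$
\begin{cases}
x^k-a+B^Tu^k=\delta^k, & \|\delta^k\|_\infty\le\epsilon,\\
(Bx^k)_e=0, & e\in I^k,\\
u^k_e\in c_e\,\partial\|\cdot\|_p\big((Bx^k)_e\big), & e\notin I^k.
\end{cases} \tag{2}
$$

The recovery step chooses $u^k$ so that

$$
u^k\in\arg\min_u\Big\{\tfrac12\sum_{e\in I^k}\operatorname{dist}^2(u_e,c_e\mathbb B)\ :\ B^Tu=B^Tu^k,\ \ u_e=u_e^k\ \ (e\notin I^k)\Big\}. \tag{3}
$$

The violated edges are then released:

$$
J^k:=\{e\in I^k:\|u^k_e\|_q>c_e\},\qquad I^{k+1}:=I^k\setminus J^k. \tag{4}
$$

The sets $J^k$ are pairwise disjoint. The procedure stops when $J^k=\emptyset$, and we then repeat the last pair so that $x^k$ is defined for all $k$.

In [1], the solver may also make an error in the third line of (2). Adding this error to $u^k$ outside $I^k$ moves it into $\delta^k$ without affecting (3) or (4). A tolerance $\epsilon_0$ in [1] therefore gives (2) with $\epsilon=\sqrt{\Delta}\,\epsilon_0$, where $\Delta$ is the maximum degree.

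A run is *exact* if $\epsilon=0$. In that case $x^k$ minimizes (1) subject to $(Bx)_e=0$ for $e\in I^k$. Define

$$
\rho_{d,p}(G):=\max\ \min\{k:x^k=x^*\},
$$

where the maximum is over all data, positive weights, initial sets and exact runs. Thus $\rho$ counts the updates (4), and $\rho+1$ reduced problems are solved.

On a tree, an exact pair is determined by $I^k$, and $x^k=x^*$ holds if and only if $J^k=\emptyset$. On a graph with cycles, AS may continue after reaching $x^*$. The enhanced technique of [1] addresses those extra rounds, and we do not count them.

**Theorem 1.** *Let $G$ be connected with $N\ge3$ vertices.*

*(a) If $d=1$, $p=1$ or $(d,p)=(2,\infty)$, then*
$$\ell(G)\le\rho_{d,p}(G)\le8\ell(G).$$
*If $G$ is a tree, then $\rho_{d,p}(G)\le\ell(G)+1$. If $G$ is a path and $N\ge5$, then $\rho_{d,p}(G)=3$.*

*(b) For every other pair $(d,p)$,*
$$N/8\le\rho_{d,p}(G)\le N-1.$$

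*On trees, all the lower bounds hold with unit weights and $I^0=E$.*

The rest of this section proves the upper bounds.

### 2.1 The Structure of the Recovered Dual Variable

**Theorem 2.** *For every $(d,p)$, each edge of $J^k$ joins two different components of $(V,I^{k+1})$. Hence $J^k\neq\emptyset$ for at most $N-1$ values of $k$.*

*Proof.* The gradient of the objective in (3) has entries $u_e^k-\Pi_{c_e\mathbb B}(u_e^k)$ for $e\in I^k$. By optimality, it is orthogonal to every flow in $\operatorname{Null}(B^T)$ supported on $I^k$. Hence there is $y\in(\mathbb R^d)^V$ with

$$
u_e^k-\Pi_{c_e\mathbb B}(u_e^k)=(By)_e,\qquad e\in I^k. \tag{5}
$$

So $y$ is constant on each component of $(V,I^{k+1})$ and takes different values at the two ends of each edge of $J^k$. Every nonempty $J^k$ therefore increases the number of components. ∎

This gives the upper bound in Theorem 1(b).

### 2.2 A Comparison Principle for Two Rounds

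For $d=1$, all the norms coincide. For $d=2$, we have $\|y\|_\infty=\frac12(|y_1+y_2|+|y_1-y_2|)$, so an orthogonal change of coordinates and a rescaling of the weights turn $p=\infty$ into $p=1$. It therefore suffices to prove the upper bounds in Theorem 1(a) for $p=1$.

Let $p=1$ and fix one of the $d$ coordinates. In this subsection and the next, $x_i^k$ and $u_{ij}^k$ denote the scalar entries in that coordinate. We regard $x^*$, together with an optimal multiplier, as round $\infty$, with $I^\infty=J^\infty=\emptyset$. Put $\epsilon_\infty=0$ and $\epsilon_k=\epsilon$ for finite $k$. By (2) and (4), for every $k\le\infty$,

$$
x_i^k>x_j^k\ \Longrightarrow\ ij\notin I^k\ \text{ and }\ u_{ij}^k=c_{ij}, \tag{6}
$$

$$
|u_{ij}^k|>c_{ij}\ \Longrightarrow\ ij\in J^k. \tag{7}
$$

**Theorem 3.** *Let $k<m\le\infty$, and let $S$ be a component of $\{i:x_i^m\ge t\}$. Suppose that $x_v^k<t-\epsilon_k-\epsilon_m$ for some $v\in S$. Then there is a directed path from $v$, with $u^k>u^m$ on every arc, which stays in $S$ until its last arc $(i,j)$. This arc satisfies*

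$$
ij\in J^k\cap\operatorname{cut}(S),\qquad u_{ij}^k>c_{ij},\qquad x_i^k=x_j^k\le x_v^k.
$$

*Proof.* Call an arc $(i,j)$ *positive* if $u_{ij}^k>u_{ij}^m$. We first show that $x^k$ does not increase along a positive arc. If $x_i^k<x_j^k$, then (6) gives $u_{ij}^k=-c_{ij}$ and $ij\notin I^k$. Since $J^m\subseteq I^k$, (7) gives $u_{ij}^m\ge-c_{ij}$. So the arc is not positive.

Let $D$ be the set of vertices reachable from $v$ by positive arcs inside $S$. For $i\in D$, we have $x_i^k\le x_v^k$ and $x_i^m\ge t$. Subtract the first equations of (2) for rounds $k$ and $m$, and sum over $D$:

$$
\sum_{i\in D,\ j\notin D}(u_{ij}^k-u_{ij}^m)
=\sum_{i\in D}\big(x_i^m-x_i^k+\delta_i^k-\delta_i^m\big)>0. \tag{8}
$$

Thus some positive arc $(i,j)$ leaves $D$. By the definition of $D$, we have $j\notin S$, and so $x_j^m<t\le x_i^m$. Now (6) gives $u_{ij}^k>u_{ij}^m=c_{ij}$. By (7), $ij\in J^k\subseteq I^k$, and hence $x_j^k=x_i^k\le x_v^k$. ∎

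Changing all signs gives a *reflected form* of Theorem 3. Suppose that $S$ is a component of $\{i:x_i^m\le t\}$ and that $x_v^k>t+\epsilon_k+\epsilon_m$ for some $v\in S$. Then there is a directed path from $v$, with $u^k<u^m$ on every arc, which stays in $S$ until it leaves through an edge of $J^k$.

### 2.3 An Upper Bound by the Number of Leaves

We now show that an error in a late round determines one small set of edges that every earlier set $J^k$ must meet.

**Theorem 4.** *Let $p=1$ and $\epsilon\ge0$. Suppose that $K\ge8\ell(G)$, or that $G$ is a tree and $K\ge\ell(G)+1$. Then*

$$\|x^K-x^*\|_\infty\le3\epsilon.$$

*Proof.* Write $\ell=\ell(G)$ and suppose that the conclusion fails. After a change of sign, $x_v^K<x_v^*-3\epsilon$ for some coordinate and some vertex $v$. Put $t^*=x_v^*$, and let $S$ be the component of $\{x^*\ge t^*\}$ containing $v$.

Theorem 3 for rounds $K$ and $\infty$ gives an edge $e=ij\in J^K$ such that

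$$
i\in S,\qquad j\notin S,\qquad u_{ij}^K>c_{ij},\qquad t:=x_i^K=x_j^K<t^*-3\epsilon.
$$

Let $S'$ be the component of $\{x^K\le t\}$ containing $j$.

Fix $k<K$. Since $e\in I^k\setminus J^k$, we have $x_i^k=x_j^k$ and $|u_{ij}^k|\le c_{ij}$. There are two cases.

- **(A)** $x_i^k<t^*-\epsilon$. Theorem 3 for rounds $k$ and $\infty$ gives a path from $i$ that leaves $S$ through an edge of $J^k$.
- **(B)** $x_j^k\ge t^*-\epsilon>t+2\epsilon$. The reflected form for rounds $k$ and $K$ gives a path from $j$, with $u^k<u^K$ on every arc, that leaves $S'$ through an edge of $J^k$.

*Trees.* Deleting $e$ splits $V$ into parts $V_i\ni i$ and $V_j\ni j$, with $S\subseteq V_i$. In case (A), the last edge is not $e$, so both of its ends lie in $V_i$. In case (B), the path cannot use the arc $(j,i)$, because $u_{ji}^k\ge-c_{ij}>u_{ji}^K$. It therefore stays in $V_j$.

In both cases, $J^k$ meets $\operatorname{cut}(U)$, where $U:=S\cup(S'\cap V_j)$. The set $U$ is connected. Distinct edges of $\operatorname{cut}(U)$ lead to distinct components of $G-U$, and each such component contains a leaf of $G$. Thus $|\operatorname{cut}(U)|\le\ell$. Since $J^0,\dots,J^{K-1}$ are disjoint, $K\le\ell$, a contradiction.

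*General graphs.* For each $k<K$, choose $e_k\in J^k\cap(\operatorname{cut}(S)\cup\operatorname{cut}(S'))$. These edges are distinct. Let $W$ be the set of vertices whose degree is not two.

Bankevich and Karpov [8, Theorem 1] proved that a connected graph with at least two vertices, $s$ of them of degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves. Hence $|W|\le4\ell-6$. If both ends of $e_k$ lie in $W$, then by Theorem 2 the partition of $W$ induced by $I^{k+1}$ strictly refines the one induced by $I^k$. This happens fewer than $4\ell$ times.

To count the remaining edges $e_k$, we claim that for any connected set $U$, at most $2\ell$ edges of $\operatorname{cut}(U)$ have an end of degree two. Every subtree of $G$ has at most $\ell$ leaves, since attaching a new vertex never reduces the number of leaves. This proves the claim when $|U|=1$.

For $|U|\ge2$, take a spanning tree of $U$, and attach to it by one edge each degree-two vertex outside $U$ that has a neighbor in $U$. Each attached vertex is a leaf and meets at most two edges of $\operatorname{cut}(U)$. Every other edge to be counted has its degree-two end in $U$. That end is a leaf of the constructed tree and meets no other edge of $\operatorname{cut}(U)$. This proves the claim.

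Applying the claim to $S$ and $S'$ gives $K<4\ell+2\ell+2\ell$, a contradiction. ∎

Taking $\epsilon=0$ gives the upper bounds in Theorem 1(a). A path has two leaves, so three rounds suffice.

**Remark 1.** The proof gives somewhat more.

1. It uses only $I^{k+1}\subseteq I^k\setminus J^k$, so additional edges may be released in any round.
2. For $\epsilon=0$, the squared loss is used only to obtain the sign in (8). It may be replaced by any sum of differentiable, strictly convex, coercive functions of the individual entries of $x$.
3. There is also a bound for each instance. Let $\epsilon=0$, and let $\pi$ be the largest value of $|\operatorname{cut}(S)|$ over components $S$ of upper and lower level sets of the coordinates of $x^*$. Then $x^{2\pi}=x^*$. Indeed, suppose that $x_i^*>x_j^*$ in some coordinate. While $ij\in I^k$, either $x_i^k<x_i^*$ or $x_j^k>x_j^*$, so by Theorem 3, $J^k$ meets one of two fixed cuts of size at most $\pi$. Hence all jump edges of $x^*$ are released within $2\pi$ rounds.

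## 3 Instances That Need Many Rounds

We construct slow instances on trees and then transfer them to arbitrary graphs. The idea is to arrange that releasing one edge makes exactly one more edge infeasible.

### 3.1 A Construction on Trees

Let $G$ be a tree, and partition its edges as $E=H\cup P\cup R$ with $H\ne\emptyset$. The edges of $P$ will be released at once, those of $H$ one at a time, and those of $R$ never.

For each edge, choose a point $b_e\in\mathbb B$, and let $C_e$ be the normal cone of $\mathbb B$ at $b_e$. We require $b_e=0$ for $e\in R$, so that $C_e=\{0\}$. For $e\in H$, we require $C_e=\mathbb R_+n_e$ with $n_e\ne0$. Define

$$
\mathbb L:=\{x:\ (Bx)_e\in\operatorname{span}C_e\ \ (e\in P),\quad (Bx)_e=0\ \ (e\notin P)\}.
$$

For $e\in H$, take any vector $\psi_e$ whose jump is $n_e$ at $e$, is zero on the rest of $H\cup R$, and lies in $\operatorname{span}C_f$ at every $f\in P$. Let $\chi_e:=\Pi_{\mathbb L^\perp}(\psi_e)$. The jumps of $\chi_e$ satisfy the same conditions. The vectors $\chi_e$ are therefore linearly independent, and their Gram matrix $\Gamma$ is positive definite.

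**Assumption 1.**

(i) The matrix $\Gamma$ is irreducible and its off-diagonal entries are nonpositive.

(ii) If $P\neq\emptyset$, there is a flow $\gamma$ such that $\bar x:=B^T\gamma$ belongs to $\mathbb L$ and

$$
(B\bar x)_e\in\operatorname{ri}C_e,\quad\langle\gamma_e,(B\bar x)_e\rangle>0\quad(e\in P),\qquad\langle\gamma_e,n_e\rangle<0\quad(e\in H).
$$

If $P=\emptyset$, we put $\bar x=0$.

**Theorem 5.** *Under Assumption 1, there are $a$ and $\lambda$ such that the exact run with unit weights and $I^0=E$ first releases $P$, if it is nonempty, and then releases the edges of $H$ one per round. In this run, $\|u_e^k\|_q\ne\lambda$ whenever $e\in I^k$.*

*Proof.* We choose thresholds for the edges of $H$, verify the assertion for a limiting problem, and pass to a finite $\lambda$.

*Step 1: thresholds.* Order $H$ as $e_1,\dots,e_m$ so that every leading principal submatrix $\Gamma_{[k]}$ is irreducible. Write $n_r$ and $\chi_r$ for $n_{e_r}$ and $\chi_{e_r}$. An irreducible symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse [9, Chapter 6].

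Let $\nu^k\in\mathbb R^m$ be the last column of $\Gamma_{[k]}^{-1}$, padded with zeros. For positive numbers $\eta_k$, put

$$
\mu^0=0,\qquad\mu^k=\mu^{k-1}+\eta_k\nu^k,\qquad y^k=-\Gamma\mu^k.
$$

The difference $y_r^k-y_r^{k-1}$ is zero for $r<k$, equals $-\eta_k$ for $r=k$, and is nonnegative for $r>k$. It is positive for $r=k+1$, because $\Gamma_{[k+1]}$ is irreducible.

We may therefore choose $\eta_k=\frac12(y_k^{k-1}-y_k^{k-2})$ for $k\ge2$. The thresholds $\theta_r:=y_r^r$ then satisfy

$$
y_r^k=\theta_r\ \ (r\le k),\qquad y_{k+1}^k>\theta_{k+1},\qquad y_r^k<\theta_r\ \ (r\ge k+2). \tag{9}
$$

All these quantities are proportional to $\eta_1$. Put $\hat x^k:=\bar x+\sum_r\mu_r^k\chi_r$. If $P\ne\emptyset$, take $\eta_1$ so small that

$$
(B\hat x^k)_e\in C_e\quad(e\in P,\ 0\le k\le m),\qquad\langle\gamma_{e_r},n_r\rangle<\theta_r\quad(1\le r\le m). \tag{10}
$$

*Step 2: the instance.* Let $o$ be the flow with $o_{e_r}=\theta_rn_r/\|n_r\|^2$ and $o_e=0$ outside $H$. Set

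$$a:=\bar x+B^T(\lambda b-o).$$

For an index set $I$, the exact system (2) is the optimality condition for minimizing $\frac12\|a-B^Tu\|^2$ subject to $u_e\in\lambda\mathbb B$ for $e\notin I$. Substituting $u=\lambda b-o+z$ gives

$$
\min_z\ \tfrac12\|\bar x-B^Tz\|^2\quad\text{s.t.}\quad z_e\in Z_e^\lambda:=o_e+\lambda(\mathbb B-b_e),\quad e\notin I. \tag{11}
$$

An edge $e\in I$ is released exactly when $z_e\notin Z_e^\lambda$. The sets $Z_e^\lambda$ increase with $\lambda$, and the closure of their union is $Z_e:=o_e+C_e^\circ$. Explicitly,

$$
Z_e=\mathbb R^d\ \ (e\in R),\qquad Z_e=C_e^\circ\ \ (e\in P),\qquad Z_{e_r}=\{\zeta:\langle n_r,\zeta\rangle\le\theta_r\}.
$$

*Step 3: the limiting problem.* Consider (11) with $Z_e$ in place of $Z_e^\lambda$. If $P\ne\emptyset$, its solution for $I=E$ is $\gamma$. By Assumption 1(ii) and (10), $\gamma_e\notin Z_e$ for $e\in P$, while $\gamma_e\in\operatorname{int}Z_e$ for all other edges.

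Next let $I=R\cup\{e_{k+1},\dots,e_m\}$, where $0\le k\le m$. Since $\mathbb L$ contains the constant vectors, there is a unique flow $z^k$ with

$$B^Tz^k=\bar x-\hat x^k=-\sum_r\mu_r^k\chi_r\in\mathbb L^\perp.$$

Testing this equation against vectors of $\mathbb L$ with a single jump gives $z_e^k\perp\operatorname{span}C_e$ for $e\in P$. Testing it against $\chi_r$ then gives $\langle n_r,z_{e_r}^k\rangle=y_r^k$.

We check that $z^k$ is optimal. The jumps of $\hat x^k$ vanish on $I$. For $r\le k$, the constraint at $e_r$ is tight by (9), and the jump $\mu_r^kn_r$ is an outer normal to it. For $e\in P$, we have $z_e^k\in C_e^\circ$, and the normal cone of $C_e^\circ$ at this point is $C_e$. It contains $(B\hat x^k)_e$ by (10). These are the optimality conditions.

By (9), $z_e^k\notin Z_e$ for $e=e_{k+1}$ when $k<m$, and $z_e^k\in\operatorname{int}Z_e$ for every other edge of $I$.

*Step 4: finite $\lambda$.* The objective of (11) is strongly convex, because $B^T$ is injective. For each fixed $I$, its minimizers over the increasing feasible sets therefore converge to the minimizer of the limiting problem.

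A point outside $Z_e$ has a neighborhood disjoint from every $Z_e^\lambda$. By convexity, a point of $\operatorname{int}Z_e$ has a neighborhood contained in $Z_e^\lambda$ for all large $\lambda$. Only finitely many index sets occur in Step 3, so for large $\lambda$ the run releases the same edges, with strict inequalities throughout. ∎

### 3.2 A Lower Bound from the Leaves

**Theorem 6.** *On a tree with $N\ge3$ vertices and $\ell$ leaves, Assumption 1 can be satisfied for $d=1$ with $|H|=\ell$.*

*Proof.* Let $H$ consist of the edges at the leaves, oriented away from the leaves, and put $b_e=n_e=1$ on $H$. Take $P=\emptyset$ and $R=E\setminus H$. Then $\mathbb L$ consists of the constant vectors, and $\psi_e$ can be taken to be the indicator of the corresponding leaf. Every off-diagonal entry of $\Gamma$ equals $-1/N$. ∎

This mechanism resembles the known worst case of Michelot's algorithm for projection onto the simplex; see [10].

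### 3.3 A Lower Bound from the Vertices of Degree Two

For $p=1$, long chains of degree-two vertices do not slow AS down. For the norms in Theorem 1(b), a violation can travel along such a chain by alternating between orthogonal directions.

Let $d=2$ if $1<p<\infty$, and let $d=3$ if $p=\infty$. We use the orthonormal basis

$$g_1=(1,1,0)/\sqrt2,\qquad g_2=(1,-1,0)/\sqrt2,\qquad g_3=(0,0,1),$$

omitting $g_3$ and the third entries when $d=2$. For $\alpha\in\{1,2\}$, write $\bar\alpha=3-\alpha$. The ball $\mathbb B$ has the following two properties.

- **(N1)** Each of $\pm g_\alpha$ lies in the relative interior of a normal cone whose span is $g_{\bar\alpha}^\perp$.
- **(N2)** Each ray generated by $\pm g_1\pm g_2$ when $d=2$, or by $\pm\sqrt2g_\alpha\pm g_3$ when $d=3$, is a normal cone.

For $d=2$, both hold because $\mathbb B$ is smooth. For $d=3$, $\mathbb B$ is the octahedron. Its normal cone at $(1,\pm1,0)/2$ is $\{(t,\pm t,s):|s|\le t\}$, which gives (N1). The vectors in (N2) are its facet normals $(\pm1,\pm1,\pm1)$.

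A *link* is a path on $d$ vertices, all of which have degree two in the tree.

**Theorem 7.** *For these pairs $(d,p)$, let $H$ be the edge set of a nonempty family of vertex-disjoint links in a tree. Then Assumption 1 can be satisfied with $P=E\setminus H$ and $R=\emptyset$.*

*Proof.* We describe $\mathbb L$ and then verify the two parts of the assumption.

*The subspace.* Call a component of $(V,P)$ that contains an edge a *cell*. Each link joins two cells, and the cells joined in this way form a tree. Color the cells properly with colors $1$ and $2$. Let $P_\alpha$ be the set of edges in cells of color $\alpha$. Both $P_1$ and $P_2$ are nonempty. For $e\in P_\alpha$, we use a cone from (N1) with span $g_{\bar\alpha}^\perp$. Its sign will be fixed below.

For $\alpha=1,2$, call the components of $G-P_\alpha$ the *$\alpha$-blocks*. If $d=3$, call the components of $G-P$ the *$3$-blocks*. Then $x\in\mathbb L$ if and only if $\langle g_\alpha,x\rangle$ is constant on every $\alpha$-block, for each $\alpha\le d$. Projection onto $\mathbb L^\perp$ subtracts the corresponding block means.

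For $\alpha=1,2$, assign signs $\sigma_\alpha=\pm1$ to the $\alpha$-blocks so that adjacent blocks have opposite signs. Vertices and links inherit the sign of their block.

*Verification of (i).* Let $L$ be a link, and let $v_\alpha$ be its end in a cell of color $\alpha$. The $\alpha$-block containing $L$ consists of the cell of $v_{\bar\alpha}$ and all the links that meet this cell. Put

$$
F_\alpha:=L\setminus\{v_{\bar\alpha}\},\qquad\phi_{L,\alpha}:=\sigma_\alpha(L)\,\mathbf 1_{F_\alpha}\,g_\alpha.
$$

This vector jumps only on the link edge at $v_{\bar\alpha}$ and on the $P_\alpha$-edge at $v_\alpha$. Define

$$
\psi_e:=\begin{cases}
\phi_{L,1}+\phi_{L,2}, & d=2,\ e\text{ is the edge of }L,\\
\sqrt2\,\phi_{L,\alpha}+\mathbf 1_{\{v_{\bar\alpha}\}}\,g_3, & d=3,\ e\text{ is the edge of }L\text{ at }v_{\bar\alpha}.
\end{cases}
$$

The jumps of $\psi_e$ on $P$ lie in the prescribed spans, and its only jump on $H$ is $n_e:=(B\psi_e)_e$. By (N2), we can choose $b_e$ with $C_e=\mathbb R_+n_e$.

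Each $\psi_e$ is a sum of two terms. Each term is a multiple of some $\mathbf 1_Fg_\alpha$, with $F$ inside one $\alpha$-block. Terms in different directions or different blocks remain orthogonal after projection.

Two terms from different edges that have the same direction and the same block $Q$ have disjoint supports $F,F'$ and coefficients of the same sign. After projection, their inner product is a positive multiple of $-|F||F'|/|Q|$. Hence, for $e\ne e'$, we have $\Gamma_{ee'}<0$ if the two edges meet a common cell or lie in a common link, and $\Gamma_{ee'}=0$ otherwise. Since the cells and links form a connected tree, (i) follows.

*Verification of (ii).* Define

$$
\bar x:=\sum_{\alpha=1}^2\ \sum_{Q\text{ an }\alpha\text{-block}}\sigma_\alpha(Q)\,\frac{|\operatorname{cut}(Q)|}{|Q|}\,\mathbf 1_Q\,g_\alpha\ \in\mathbb L.
$$

Every edge of $P_\alpha$ joins $\alpha$-blocks of opposite signs, so $\sum_i\bar x_i=0$. Let $\gamma$ be the unique flow with $B^T\gamma=\bar x$. When $d=3$, it has no $g_3$ component.

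Contract the $\alpha$-blocks. On the resulting tree, the $g_\alpha$ component of $\gamma$ has net outflow $\sigma_\alpha(Q)|\operatorname{cut}(Q)|$ from each block $Q$. A flow on a tree is determined by its net outflows, so

$$
\langle g_\alpha,\gamma_{ij}\rangle=\sigma_\alpha(i),\qquad ij\in P_\alpha. \tag{12}
$$

For $e=ij\in P_\alpha$, the jump $\bar x_i-\bar x_j$ is a positive multiple of $\sigma_\alpha(i)g_\alpha$. Choose the cone in (N1) so that this jump lies in $\operatorname{ri}C_e$. By (12), $\langle\gamma_e,(B\bar x)_e\rangle>0$.

Finally, let $Q$ be the $\alpha$-block containing a link $L$. The set $\operatorname{cut}(Q)$ has exactly one edge for each link in $Q$, so $|Q|\ge d\,|\operatorname{cut}(Q)|$. Sum $B^T\gamma=\bar x$ over $F_\alpha$ and use (12). This shows that the $g_\alpha$ component of $\gamma$ on the arc from $F_\alpha$ to $v_{\bar\alpha}$ is

$$
\sigma_\alpha(L)\Big((d-1)\frac{|\operatorname{cut}(Q)|}{|Q|}-1\Big).
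$$

The factor in parentheses is negative, while the jump of $\phi_{L,\alpha}$ on the same arc is $\sigma_\alpha(L)g_\alpha$. Each term $\phi_{L,\alpha}$ in $\psi_e$ therefore contributes negatively to $\langle\gamma_e,n_e\rangle$, and the $g_3$ term contributes zero. This proves (ii). ∎

On a path with $N\ge4$, Theorems 5 and 7 give $\lfloor N/2\rfloor$ rounds for $d=2$ and every $1<p<\infty$, against at most three rounds for $p=1$.

### 3.4 Lower Bounds for General Graphs

We can now prove the lower bounds $\ell(G)$ and $N/8$ in Theorem 1. An instance on a tree extends to any larger dimension by padding the data with zeros. The padded pairs satisfy (2), so by uniqueness the run is unchanged.

Let $T$ be a spanning tree of $G$ with $\ell=\ell(G)$ leaves. Theorems 5 and 6 give an instance on $T$ that needs $\ell$ rounds, for every $(d,p)$.

Suppose that $(d,p)$ is as in Theorem 1(b) and that $\ell<N/8$. Let $d_0\in\{2,3\}$ be the dimension used for this $p$ in Section 3.3, so that $d_0\le d$. The tree $T$ has $s\le2\ell-2<N/4$ vertices of degree other than two. Its remaining vertices form at most $s$ paths. Hence it contains at least

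$$\frac{N-s-(d_0-1)s}{d_0}>\frac N{d_0}-\frac N4$$

disjoint links. These links have more than $N/6$ edges in total. Theorems 5 and 7 then give an instance on $T$ that needs more than $N/8$ rounds.

To transfer either instance to $G$, give every edge outside $T$ the coefficient $c_e=\tau>0$, and start from $I^0=E(T)$. As $\tau\to0$, strong convexity shows that the restricted solution for each $I\subseteq E(T)$ converges to its counterpart on $T$. This includes $x^*$, which corresponds to $I=\emptyset$.

The multipliers outside $T$ have dual norm at most $\tau$. By the first equation of (2), the multipliers on $T$ therefore converge as well, however they are chosen. The inequalities in Theorem 5 are strict. For small $\tau$, the sets $J^k$ are thus unchanged, and $x^k\ne x^*$ whenever this holds on $T$. ∎

**Remark 2.**

1. On graphs with cycles, the choice of $I^0$ matters. On the complete graph, an exact run from $I^0=E$ reaches $x^*$ in one round, for all weights and all $(d,p)$. To see this, take $y$ in (5) with mean zero and put $z_e=\Pi_{c_e\mathbb B}(u_e^0)$. Since $B^TBy=Ny$, we have $x^0+Ny-a+B^Tz=0$. Moreover, $x^0$ is constant and $(By)_e$ is normal to $c_e\mathbb B$ at $z_e$. Hence $x^*=x^0+Ny$, and $J^0$ is exactly the jump set of $x^*$. In this case, the recovery problem (3) already solves (1).
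2. The slow instances use large $\lambda$ and small margins. They concern exact solution, and we do not claim the same lower bounds at a fixed tolerance.

## 4 An Extremal Example on the Path

It remains to show that three rounds can be necessary. Take $d=1$, $N=5$, unit weights, $\lambda=4$, $I^0=E$ and

$$a=(22,\,-24,\,-1,\,-19,\,22).$$

Number the edge $(i,i+1)$ by $i$, so that $u_i^k=\sum_{j\le i}(a_j-x_j^k)$. Each row of the following table satisfies (2) with $\epsilon=0$, as direct substitution shows.

| $k$ | $x^k$ | $u^k$ | $J^k$ |
|---|---|---|---|
| 0 | $(0,0,0,0,0)$ | $(22,-2,-3,-22)$ | $\{1,4\}$ |
| 1 | $(18,-12,-12,-12,18)$ | $(4,-8,3,-4)$ | $\{2\}$ |
| 2 | $(18,-16,-10,-10,18)$ | $(4,-4,5,-4)$ | $\{3\}$ |
| 3 | $(18,-16,-9,-11,18)$ | $(4,-4,4,-4)$ | $\emptyset$ |

For $N>5$, put $\beta=18/(N-4)$ and replace the last entry of $a$ by the $N-4$ entries $4+\beta,\beta,\dots,\beta$. The first four entries of every $x^k$ and $u^k$ are unchanged. Round $0$ may release some of the new edges. For $k\ge1$, we have $x_i^k=\beta$ and $u_i^k=0$ for $i\ge5$, so three rounds are again needed. Padding with zeros covers the other pairs $(d,p)$. This completes the proof of Theorem 1.

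## 5 Conclusion

The worst-case number of AS rounds for convex clustering has the order of the maximum leaf number when the $\ell_p$ penalty separates in an orthonormal basis, and the order of the number of vertices otherwise. On a path, the separable case takes at most three rounds.

These results count rounds and do not bound the sizes of the reduced problems. They also show that a worst-case analysis over all weights and initial sets cannot explain the few rounds observed with the Euclidean penalty in [1]. Two questions remain open: the worst case from $I^0=E$ on graphs with cycles, and the number of rounds needed for a fixed accuracy with the Euclidean penalty on a path.
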